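# Unambiguous exact line search and nonlinear Hermitian eigenproblems: a converse to the Rayleigh–Ritz procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient eigensolvers for a nonlinear Hermitian eigenproblem $T(\lambda)v=0$ of definite type minimize the Rayleigh functional exactly over two-dimensional subspaces. This search never ends in a tie: on each such subspace the functional is constant or has a single minimizing direction. We ask which other objective functions share this property. Let $\rho$ be any continuous scale-invariant function on $\mathbb R^n\setminus\{0\}$ or $\mathbb C^n\setminus\{0\}$ that has it. We prove that $\rho$ obeys the Courant–Fischer principle and the Cauchy interlacing theorem. Moreover, at the levels strictly between its min-max values $\lambda_2$ and $\lambda_{n-1}$, it is the Rayleigh functional of a continuous Hermitian matrix function, unique up to a scalar factor. No differentiability is assumed, and the interval cannot be enlarged in general. We also treat larger search spaces. If $\rho$ is rational and $\lambda_2<\lambda_{n-1}$, then it is a function of the Rayleigh quotient of a definite pencil.

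**AMS subject classifications.** 65F15, 15A18, 15A63, 49R05, 51A50.

## 1. Introduction

For a nonlinear Hermitian eigenproblem $T(\lambda)v=0$, the Rayleigh quotient is replaced by the Rayleigh functional $\rho(x)$, the root of $x^*T(\rho)x=0$. The work of Duffin [11], Rogers [15], Hadeler [12], and Voss and Werner [17] shows that, under a sign condition, this functional characterizes eigenvalues by a min-max principle. Szyld and Xue [16] derive from this principle a nonlinear Cauchy interlacing theorem. They use it to carry conjugate gradient (CG) methods, including the locally optimal variants of [13], over to the nonlinear setting.

These methods have a feature that is rare in optimization, as noted in [16, Sections 3.1.2 and 4.1]. Their line search is exact, and is performed by a Rayleigh–Ritz projection onto the span of the iterate and the search direction. The outcome is also unambiguous, although $\rho$ is nonconvex and has saddle points: unless $\rho$ is constant on the search space, exactly one direction minimizes it. Other scale-invariant objectives are in common use, for instance those of eigenvector-dependent eigenproblems [3]. This suggests a converse question: *for which objectives is exact line search always unambiguous?*

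We show that the answer leads back to nonlinear Hermitian eigenproblems. We start from a continuous scale-invariant function $\rho$, with no matrix given, and assume only that no line search ends in a tie. Then the min-max and max-min values of $\rho$ agree on every subspace. Denote those of the whole space by $\lambda_1\le\dots\le\lambda_n$. On $(\lambda_2,\lambda_{n-1})$ there is an essentially unique continuous Hermitian matrix function $T$ such that $x^*T(\mu)x$ has the sign of $\mu-\rho(x)$ for every $x$.

The two remaining ranges of levels are true exceptions. Below $\lambda_2$ the problem is convex (in the real case the sublevel sets are strictly convex), and values above $\lambda_{n-1}$ are never returned by a line search. Linear pencils would not suffice in the conclusion, although they do for rational objectives. To our knowledge, no converse of this kind has been considered before.

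The closest earlier results are geometric characterizations of a single quadric. Buekenhout [7], Buekenhout and Lefèvre [8], and Dienst [10] recognize quadrics and Hermitian varieties from axioms on their lines and tangent hyperplanes. Bolt [5] characterizes Hermitian quadrics among smooth hypersurfaces by the second fundamental form. Arocha, Bracho and Montejano [2, 6] study sets whose sections by complex lines are assumed to be round. In our setting no lines in the level sets, tangent hyperplanes, or round sections are given; they have to be produced from the uniqueness of minimizers. We do so by an obstruction to continuous selection, an idea familiar from the proof that $\mathbb C$-convex sets are linearly convex [1]. Lemma 3.2(c) below is a counterpart of the "one or all" axiom for polar spaces, but we do not use the classification of those spaces.

Section 2 fixes the terminology and records two auxiliary lemmas. Section 3 constructs $T$ and proves the variational principle. Larger search spaces, smooth and rational objectives, and the levels below $\lambda_2$ are treated in Section 4. The examples of Section 5 show that the results are sharp, and Section 6 concludes.

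## 2. Problem description and preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n\ge2$. Subspaces are taken over $\mathbb F$, and $\langle\cdot\rangle$ denotes the span. Subspaces of dimension one, two and three are called *points*, *lines* and *planes*, so that two lines in a plane always share a point. A *hyperplane* has codimension one. We write $\mathbb P(S)$ for the projective space of $S$; connectedness of scale-invariant sets always refers to projective space. For $\mathbb F=\mathbb R$, Hermitian means real symmetric. A Hermitian matrix $A$ is identified with the form $A[x]=x^*Ax$.

**Definition 2.1.** An *objective* is a continuous function $\rho:\mathbb F^n\setminus\{0\}\to\mathbb R$ with $\rho(cx)=\rho(x)$ for all nonzero $c\in\mathbb F$. Its extreme values on a nonzero subspace $S$ are denoted by $\min S$ and $\max S$.

By compactness, these values depend continuously on $S$. If $S$ has only one minimizing point, then the minimizing points of nearby subspaces are close to it. Set
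$$
\lambda_k=\min_{\dim S=k}\max S,\qquad \underline\lambda_k=\max_{\dim S=n-k+1}\min S\qquad(1\le k\le n).\tag{2.1}
$$
Both sequences are nondecreasing. Also $\underline\lambda_k\le\lambda_k$, since subspaces of dimensions $k$ and $n-k+1$ share a point.

**Definition 2.2.** A continuous Hermitian matrix function $T$ on an open interval $J$ *represents* $\rho$ on $J$ if
$$
\operatorname{sgn}\big(x^*T(\mu)x\big)=\operatorname{sgn}\big(\mu-\rho(x)\big)\qquad\text{for all }x\ne0,\ \mu\in J.\tag{2.2}
$$

In the language of [16], $J$ is then of positive type, and the restriction of $\rho$ to $\rho^{-1}(J)$ is the Rayleigh functional of $T$.

**Definition 2.3.** Let $2\le r\le n$. An objective has *property* $U_r$ if its minimizers on each $r$-dimensional subspace, together with $0$, form a subspace.

Thus $U_2$ says that on each line $\rho$ is constant or has exactly one minimizing point. Equivalently, the search over $x+\alpha p$ with $\alpha\in\mathbb F\cup\{\infty\}$ is unambiguous.

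**Proposition 2.4.** (a) *If $T$ represents $\rho$ on $J$ and $\min S\in J$, then the minimizers on $S$ form a subspace. In particular, an everywhere defined Rayleigh functional on an interval of positive type has $U_r$ for all $r$.*

(b) *Property $U_2$ implies $U_r$ for all $r$.*

*Proof.* For $\mu=\min S$, the form $T(\mu)$ is negative semidefinite on $S$, and the minimizers are its zeros there. This gives (a). For (b), apply $U_2$ to the line joining two minimizing points. □

We need one topological and one algebraic fact.

**Lemma 2.5.** *Let $V$ have dimension $d\ge2$, and let $\mathcal H$ be the space of its hyperplanes.*

(a) *There is no continuous $f:\mathcal H\to V\setminus\{0\}$ with $f(H)\in H$ for all $H$.*

(b) *Every continuous $g:\mathcal H\to\mathbb P(V)$ with $g(H)\subset H$ for all $H$ is surjective.*

*Proof.* See the Appendix. □

**Lemma 2.6.** *Let $E$ be a finite-dimensional space over $\mathbb F$.*

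(a) *If $B$ is a Hermitian form on $E$, each of the sets $\{B>0\}$ and $\{B<0\}$ is connected or empty. If $B$ is indefinite, every zero of $B$ lies in the closure of both.*

(b) *Let $C\subset E$ be closed and invariant under scalars, with $\mathbb P(E)\setminus\mathbb P(C)$ disconnected. Then every nonzero real quadratic form on $E$ that vanishes on $C$ is Hermitian and indefinite, and its zero set is $C$. Any two such forms are proportional.*

*Proof.* See the Appendix. □

## 3. Objectives with an unambiguous line search

We first determine the behavior of $\rho$ on planes. We then assemble the planar information into a Hermitian form for each level, and finally derive the variational principle.

### 3.1. Extension of subspaces and planar sections

The first lemma generalizes the fact that all maximal nonnegative subspaces of a Hermitian form have the same dimension.

**Lemma 3.1.** *Let $\rho$ have $U_r$. Suppose that $\rho\ge\mu$ on subspaces $S$ and $W$ with $\dim S\le\dim W=r$. Then $\rho\ge\mu$ on some $r$-dimensional subspace $W'$ with $S\subset W'\subset S+W$.*

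*Proof.* We use induction on $\dim S$. The cases $S=\{0\}$ and $\dim S=r$ are trivial. Otherwise write $S=S_0\oplus\langle p\rangle$. By induction we may assume that $S_0\subset W$, and we are done if $p\in W$. So let $p\notin W$. For each hyperplane $H$ of $W$ containing $S_0$, the space $W_H=H\oplus\langle p\rangle$ has dimension $r$ and contains $S$.

Suppose that $\min W_H<\mu$ for all such $H$. The minimizers on $W_H$ then form a subspace that meets $H$ only in $0$. Hence they form a single point $\langle p+f(H)\rangle$, where $f(H)\in H$ depends continuously on $H$. Moreover $f(H)\notin S_0$, because $\rho\ge\mu$ on $S$. Passing to $W/S_0$, which has dimension at least two, we contradict Lemma 2.5(a). □

For the rest of this section, $\rho$ has $U_2$. Given a level $\mu$, put
$$\sigma(x)=\operatorname{sgn}(\rho(x)-\mu),\qquad\sigma(0)=0.$$
A line is *null* if $\sigma$ vanishes on it, and *mixed* if $\sigma$ takes both values $\pm1$ on it. Being mixed is an open condition. Every mixed line contains a point where $\sigma=0$.

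**Lemma 3.2.** *Let $\rho$ have $U_2$, and let $V$ be a plane.*

(a) *The objective is constant on some line of $V$. The constant is*
$$m(V)=\max_{L\subset V}\min L=\min_{L\subset V}\max L,$$
*where $L$ runs over lines. It depends continuously on $V$.*

(b) *At the level $\mu=m(V)$, every point of $V$ with $\sigma=0$ lies on a null line of $V$.*

(c) *Suppose in addition that $\sigma$ takes both values $\pm1$ on $V$. Then the null lines of $V$ have a common point $\langle v\rangle$, called the vertex, and*
$$\sigma(x+sv)=\sigma(x)\qquad(x\in V,\ s\in\mathbb F).$$
*A line of $V$ is mixed if and only if it does not contain $v$.*

*Proof.* (a) If $\rho$ were constant on no line of $V$, the minimizing point would be a continuous function of the line. This function would omit every maximizer of $\rho$ on $V$, contrary to Lemma 2.5(b). So $\rho$ is constant on a line $L_0\subset V$. Every line of $V$ meets $L_0$, which gives the two formulas and hence the continuity.

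(b) Let $\sigma(z)=0$ with $z\in V\setminus L_0$. Lemma 3.1 gives a line of $V$ through $z$ on which $\rho\ge\mu$. It has two minimizing points, namely $\langle z\rangle$ and its intersection with $L_0$. Thus it is null.

(c) The set $\mathbb P(V)\setminus\mathbb P(L_0)$ is connected and carries both signs, so it contains a zero of $\sigma$. By (b) there is a second null line $L_1\subset V$. Let $\langle v\rangle=L_0\cap L_1$.

Take $x\in V$ with $\sigma(x)=1$. Lemma 3.1 gives a line $L\subset V$ through $x$ on which $\rho\ge\mu$. It has only one minimizing point, and it meets both $L_0$ and $L_1$. Hence that point is $\langle v\rangle$, and $\sigma(x+sv)=1$ for all $s$. Every null line of $V$ meets $L$, and therefore contains $v$. By (b), the set $\{\sigma=0\}\cap V$ is also invariant under addition of multiples of $v$. So is the remaining set $\{\sigma=-1\}\cap V$. The last assertion follows from this invariance. □

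We next apply Lemma 3.2 to the planes through a fixed point. Let $\langle p,q\rangle$ be a mixed line with $\sigma(p)=0$. Choose a hyperplane $X$ that contains $q$ but not $p$, and set
$$
C=\{c\in X:\ \sigma=0\text{ on }\langle p,c\rangle\},\qquad E=\operatorname{span}C.\tag{3.1}
$$
The set $C$ is closed and invariant under scalars.

**Lemma 3.3.** *No line $\langle p,e\rangle$ with $0\ne e\in E$ is mixed; in particular $q\notin E$. For each nonzero $c\in C$ there is a continuous $\alpha_c:E\to\mathbb F$ such that*
$$
\sigma\big(q+e+sc+(t+s\alpha_c(e))p\big)=\sigma(q+e+tp)\qquad(e\in E,\ s,t\in\mathbb F).\tag{3.2}
$$

*Proof.* Let $M$ be the set of nonzero $x\in X$ for which $\langle p,x\rangle$ is mixed. Take $x\in M$ and $0\neq c\in C$. The plane $\langle p,c,x\rangle$ contains a null line and a mixed line, so Lemma 3.2(c) applies. Its vertex lies on $\langle p,c\rangle$ and is not $\langle p\rangle$. It is therefore spanned by $c+\alpha p$ for a unique $\alpha=\alpha(x,c)$, and
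$$\sigma\big(x+sc+(t+s\alpha)p\big)=\sigma(x+tp).$$
Thus $x+sc\in M$, and by iteration $M+E\subset M$. Since $q\in M$ and $0\notin M$, we obtain $q+E\subset M$ and $M\cap E=\emptyset$. Put $\alpha_c(e)=\alpha(q+e,c)$.

To check continuity, let $x_j\to x$ in $M$. Suppose that the vertices $\langle v_j\rangle$ of $\langle p,c,x_j\rangle$ converge to a point $\langle v'\rangle\subset\langle p,c\rangle$ other than the vertex of $\langle p,c,x\rangle$. Then $\langle v',x\rangle$ is mixed, and so is $\langle v_j,x_j\rangle$ for large $j$. This contradicts Lemma 3.2(c). By compactness, the vertex depends continuously on $x$, and hence so does $\alpha$. □

### 3.2. Construction of the Hermitian form

**Theorem 3.4.** *Let $\rho$ have $U_2$, and let $\lambda_2<\mu<\underline\lambda_{n-1}$. Then there is a Hermitian form $A$ such that $\operatorname{sgn}(\rho(x)-\mu)=\operatorname{sgn}A[x]$ for all $x\ne0$.*

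*Proof.* By (2.1), there are lines $L_-$ and $L_+$ with $\max L_-<\mu<\min L_+$. In particular $n\ge4$. We begin with two facts, which hold at every level in $(\lambda_2,\underline\lambda_{n-1})$.

(F1) *Every $x$ with $\rho(x)=\mu$ lies on a null line.* Indeed, $m(\langle x\rangle+L_-)<\mu<m(\langle x\rangle+L_+)$. The planes through $x$ form a connected set, so one of them has $m=\mu$, and Lemma 3.2(b) applies.

(F2) *No $x$ with $\rho(x)=\mu$ is a local maximizer of $\rho$.* Indeed, Lemma 3.1 gives a line through $x$ in $\langle x\rangle+L_+$ on which $\rho\ge\mu$. This line meets $L_+$, so $\langle x\rangle$ is its only minimizing point.

A line joining $L_-$ to $L_+$ is mixed. Write it as $\langle p,q\rangle$ with $\sigma(p)=0$, and define $X$, $C$ and $E$ as in (3.1).

*Step 1: $E$ is a hyperplane of $X$, and $\mathbb P(E)\setminus\mathbb P(C)$ is disconnected.* We know that $q\notin E$. Suppose that $E$ has codimension at least two in $X$. Then the lines $Y\subset X$ with $Y\cap E=\{0\}$ are dense among the lines of $X$. They also form a connected set, because each can be deformed linearly along $E$ to a line in a fixed complement of $E$. By Lemma 3.2(b), $m(\langle p\rangle+Y)\ne\mu$ for all these $Y$. Hence either $m\ge\mu$ on all planes through $p$, or $m\le\mu$ on all of them. The planes $\langle p\rangle+L_\mp$ exclude both alternatives. Therefore
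$$\mathbb F^n=\langle q\rangle\oplus E\oplus\langle p\rangle,$$
and we write vectors as $x=\xi q+e+tp$.

For $e\in E\setminus C$, the line $\langle p,e\rangle$ is neither null nor mixed. It thus carries exactly one nonzero sign, which is a locally constant function of $e$. Both signs occur, since $L_-$ and $L_+$ meet the hyperplane $E\oplus\langle p\rangle$. This proves the claim.

*Step 2: for $\xi\neq0$, the sign depends only on a quotient of Hermitian forms.* Let $\tau(t)=\sigma(q+tp)$ for $t\in\mathbb F$. This function takes both values $\pm1$. Its periods form a closed additive subgroup $\Gamma$ of $\mathbb F$, because they are the translations that preserve the closed sets $\{\tau\ge0\}$ and $\{\tau\le0\}$. The component $\Gamma_0$ of $0$ in $\Gamma$ is therefore a proper real subspace of $\mathbb F$. After rescaling $p$, we may assume that either $\Gamma_0=\{0\}$, or $\mathbb F=\mathbb C$ and $\Gamma_0=i\mathbb R$.

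Choose a basis $c_1,\dots,c_{n-2}$ of $E$ inside $C$, and define the continuous function
$$h\Big(\sum_js_jc_j\Big)=\sum_js_j\,\alpha_{c_j}\Big(\sum_{i<j}s_ic_i\Big).$$
Repeated use of (3.2) gives
$$\sigma(q+e+tp)=\tau(t-h(e)).\tag{3.3}$$
Substituting (3.3) into (3.2), we see that $h(e+sc)-h(e)-s\alpha_c(e)$ is a period of $\tau$. It is continuous in $s$ and vanishes at $s=0$. Hence
$$h(e+sc)-h(e)-s\alpha_c(e)\in\Gamma_0\qquad(e\in E,\ 0\ne c\in C,\ s\in\mathbb F).\tag{3.4}$$

In particular, $\operatorname{Re}h$ is affine in each real coordinate separately, so it is a polynomial. By (3.4), its Hessian at any $e$ is a real quadratic form that vanishes on $C$. Unless the Hessian is identically zero, Lemma 2.6(b) shows that it equals $\varphi(e)B$, where $B$ is a fixed indefinite Hermitian form and $\varphi$ is a polynomial. Regard $B$ as a real symmetric bilinear form. The symmetry of third derivatives gives
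$$(\partial_a\varphi)\,B(b,\cdot)=(\partial_b\varphi)\,B(a,\cdot)\qquad(a,b\in E).$$
Since $B$ has rank at least two, $\varphi$ is constant. Thus
$$\operatorname{Re}h(e)=\operatorname{Re}\ell(e)+B_0[e],$$
where $\ell$ is $\mathbb F$-linear, and $B_0$ is either zero or a Hermitian form with zero set $C$.

The function $h-\ell$ cannot take all its values in $\Gamma_0$. Otherwise (3.3) would give $\sigma(x)=\tau((t-\ell(e))/\xi)$ for $\xi\ne0$. Every line missing the codimension-two subspace $\{\xi=0,\ t=\ell(e)\}$ would then be mixed. Such lines are dense, whereas no line near $L_-$ is mixed.

This excludes the case $\mathbb F=\mathbb C$, $\Gamma_0=\{0\}$. In that case (3.4) makes $h$ a holomorphic polynomial. Averaging $\operatorname{Re}(h-\ell)=B_0$ over the vectors $\zeta e$, $|\zeta|=1$, gives $B_0=0$, and so $h=\ell$. In the remaining cases $\Gamma_0=\{t:\operatorname{Re}t=0\}$. Consequently $\tau(t)=\tau(\operatorname{Re}t)$ and $B_0\ne0$.

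Define the Hermitian form
$$A[x]=\operatorname{Re}\big(\bar\xi\,(t-\ell(e))\big)-B_0[e].$$
From (3.3) and (3.1) we obtain
$$\sigma(x)=\tau\big(A[x]/|\xi|^2\big)\qquad\text{if }\xi\ne0,\tag{3.5}$$
$$A[x]=0\iff e\in C\implies\sigma(x)=0\qquad\text{if }\xi=0.\tag{3.6}$$

*Step 3: $\tau$ has exactly one real zero.* Suppose that the open set $\{t\in\mathbb R:\tau(t)\ne0\}$ has a bounded component $I$. Choose $t\in I$ so close to an endpoint that $x=q+tp$ satisfies $\lambda_2<\rho(x)<\underline\lambda_{n-1}$. By (F1) at the level $\rho(x)$, the objective is constant on a line through $x$. Write this line as $\langle x,y\rangle$, with $y$ in the hyperplane $\xi=0$. The sign $\sigma$ is a nonzero constant on it.

By (3.5), the polynomial $s\mapsto A[x+sy]$, $s\in\mathbb R$, starts in $I$ and never reaches an endpoint of $I$. It is bounded, so $A[y]=0$. Now (3.6) gives $\sigma(y)=0$, a contradiction.

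Since $\tau$ takes both signs, its real zeros therefore form a compact interval, with opposite signs on the two sides. By (3.5) and (F2), this interval is a single point $t_0$. Replacing $A$ by $\pm(A-t_0|\xi|^2)$, we obtain $\sigma=\operatorname{sgn}A$ wherever $\xi\ne0$. Relation (3.6) remains valid.

*Step 4: the hyperplane $\xi=0$.* It remains to consider $y=e+tp$ with $A[y]\ne0$, that is, with $e\notin C$. By continuity, $\rho\ge\mu$ wherever $A>0$, and $\rho\le\mu$ wherever $A<0$. Suppose that $\rho(y)=\mu$. If $A[y]<0$, then $y$ is a local maximizer, contrary to (F2). If $A[y]>0$, then $\rho\ge\mu$ on $\langle p,e\rangle$, with equality at both $p$ and $y$. This line is then null, contrary to $e\notin C$. Hence $\sigma(y)=\operatorname{sgn}A[y]$. □

### 3.3. The variational principle and the eigenproblem

We can now prove the main result.

**Theorem 3.5.** *Let $\rho$ be an objective on $\mathbb F^n$ with property $U_2$.*

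(i) *We have $\underline\lambda_k=\lambda_k$ for all $k$. The same holds for the restriction of $\rho$ to any subspace. If the subspace has dimension $d$, its min-max values $\nu_j$ satisfy $\lambda_j\le\nu_j\le\lambda_{n-d+j}$.*

(ii) *If $\lambda_2<\lambda_{n-1}$, then $\rho$ is represented on $J=(\lambda_2,\lambda_{n-1})$ by a continuous Hermitian matrix function $T$, unique up to multiplication by a positive scalar function. For $\mu\in J$,*
$$\dim\operatorname{null}T(\mu)=\#\{k:\lambda_k=\mu\}.$$

*Proof.* For $\lambda_2<\mu<\underline\lambda_{n-1}$, set $T(\mu)=-A/\|A\|_F$, with $A$ from Theorem 3.4. This matrix is indefinite and satisfies (2.2). By Lemma 2.6(b), it is the only such matrix of unit norm. If $\mu_j\to\mu$, any limit point of $T(\mu_j)$ is nonnegative on $\{\rho<\mu\}$ and nonpositive on $\{\rho>\mu\}$. By Lemma 2.6(a) it vanishes on the zeros of $T(\mu)$, so it equals $T(\mu)$. Thus $T$ is continuous.

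We now prove that $\underline\lambda_k=\lambda_k$. This is trivial for $k=1$ and $k=n$, so let $n\ge3$.

*The index $k=2$.* Suppose that $\min H<\lambda_2$ for every hyperplane $H$. The subspace of minimizers on $H$ then contains no line. So it is a point, and it depends continuously on $H$. It is never a global maximizer of $\rho$, contrary to Lemma 2.5(b).

*The index $k=n-1$.* Put $\nu=\underline\lambda_{n-1}$. By Lemma 3.2(a), $\lambda_2\le m(V)\le\nu$ for every plane $V$. We must find a hyperplane on which $\rho\le\nu$, and we may assume that $\nu<\lambda_n$. There are three cases.

If $\lambda_1=\nu$, every line contains a global minimizer. The global minimizers form a subspace, which is therefore a hyperplane.

If $\lambda_1<\lambda_2=\nu$, there is a mixed line at the level $\nu$, and we use the notation (3.1). Every plane has $m=\nu$. By Lemma 3.2(b), every line of $X$ thus contains a nonzero vector of $C$. Since $q\notin E$, the space $E$ is a hyperplane of $X$, and the lines $\langle q,e\rangle$ with $0\ne e\in E$ show that $C=E$. Hence $\rho=\nu$ on the hyperplane $E\oplus\langle p\rangle$.

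If $\lambda_2<\nu$, let $A$ be a limit point of $-T(\mu)$ as $\mu\uparrow\nu$. Then $A\le0$ on $\{\rho<\nu\}$ and $A\ge0$ on $\{\rho>\nu\}$. These sets are open and nonempty, and $A\neq0$, so $A$ is indefinite. By Lemma 2.6(a), $A>0$ on $\{\rho>\nu\}$. Choose $x,y$ with $\rho(y)<\nu<\rho(x)$, and suppose that $A$ has two positive eigenvalues. Then $A$ is positive definite on a line $L$ through $x$, and so $\rho\ge\nu$ on $L$. The plane $L+\langle y\rangle$ has $m=\nu$. Its vertex $v$ lies on $L$, because $L$ is not mixed. But $\rho(v+\varepsilon y)<\nu$ for $\varepsilon\ne0$, so $A[v]\le0$, a contradiction. Hence $A\le0$ on a hyperplane, and $\rho\le\nu$ there.

*The other indices.* Suppose that $\underline\lambda_k<\mu<\lambda_k$ with $2<k<n-1$. By the two indices already settled, $T(\mu)$ is defined. It is either positive definite on a subspace of dimension $k$, or negative semidefinite on a subspace of dimension $n-k+1$. By (2.2), either $\lambda_k<\mu$ or $\underline\lambda_k\ge\mu$, a contradiction.

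Property $U_2$ passes to subspaces, so the same equalities hold there. As in [16, Theorem 2.7], the min-max formula gives $\nu_j\ge\lambda_j$, and the max-min formula gives $\nu_j\le\lambda_{n-d+j}$. Finally, by (2.2), $T(\mu)$ has $\#\{k:\lambda_k<\mu\}$ positive eigenvalues and $\#\{k:\lambda_k\le\mu\}$ nonnegative ones. This gives its nullity. □

When both extreme values are multiple, the exceptional ranges disappear and we obtain an equivalence.

**Corollary 3.6.** *Suppose that a nonconstant objective attains its minimum on a whole line and its maximum on a whole line. Then it has $U_2$ if and only if its global minimizers form a subspace and it is represented on $(\lambda_1,\lambda_n)$ by a continuous Hermitian matrix function.*

*Proof.* Here $\lambda_1=\lambda_2$ and $\underline\lambda_{n-1}=\lambda_n$, so necessity follows from Theorem 3.5 and Proposition 2.4(b). Conversely, let $L$ be a line. If $\min L=\lambda_1$, its minimizers form the intersection of two subspaces. If $\min L=\lambda_n$, then $\rho$ is constant on $L$. Otherwise Proposition 2.4(a) applies. □

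## 4. Variants and consequences

### 4.1. Larger search spaces

Locally optimal CG minimizes over three-dimensional subspaces, and other methods use larger ones. One may therefore ask for unambiguous searches in only one dimension $r$. This affects only the upper end of the interval.

**Theorem 4.1.** *Let $\rho$ have $U_r$ for some $2\le r\le n$, and let $\nu=\underline\lambda_{n-r+1}$. Then $\min(\rho,\nu)$ has $U_2$. If $\lambda_2<\nu$, then $\rho$ is represented on $(\lambda_2,\nu)$ by a continuous Hermitian matrix function, unique up to a positive scalar function.*

*Proof.* Let $\tilde\rho=\min(\rho,\nu)$, let $L$ be a line, and let $\mu=\min L$. If $\mu\ge\nu$, then $\tilde\rho$ is constant on $L$. Otherwise, note that $\rho\ge\nu$ on some $r$-dimensional subspace. By Lemma 3.1, $L$ lies in an $r$-dimensional subspace $W'$ with $\min W'=\mu$. The minimizers on $L$ are those on $W'$ that belong to $L$, so they form a subspace. Thus $\tilde\rho$ has $U_2$.

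If $\lambda_2<\nu$, the second and the $(n-1)$st min-max values of $\tilde\rho$ are $\lambda_2$ and $\nu$. For $\mu<\nu$, the functions $\tilde\rho-\mu$ and $\rho-\mu$ have the same sign. Now apply Theorem 3.5. □

### 4.2. Smooth and rational objectives

In this subsection, $\rho$ has $U_r$, the interval $J=(\lambda_2,\underline\lambda_{n-r+1})$ is nonempty, and $T$ is the function of Theorem 4.1 with $\|T(\mu)\|_F=1$. Each $T(\mu)$ has at least two eigenvalues of each sign. Hence $Q_\mu(x)=x^*T(\mu)x$, as a polynomial in the real coordinates of $x$, is irreducible over $\mathbb C$.

**Proposition 4.2.** *Suppose that $\rho$ is of class $C^k$, $1\le k\le\infty$, near one vector $x_0$ with $\mu_0=\rho(x_0)\in J$ and $\nabla\rho(x_0)\ne0$. Then $T$ is of class $C^k$ near $\mu_0$.*

*Proof.* Near $x_0$, the level set of $\rho$ is a real hypersurface $\Sigma$ on which $\nabla\rho\ne0$. A Hermitian form that vanishes on $\Sigma$ is a multiple of $Q_{\mu_0}$, since the common zeros of two coprime polynomials have codimension at least two. We can therefore choose finitely many $x_j\in\Sigma$ such that the linear conditions $x_j^*Hx_j=0$ on a Hermitian matrix $H$ are independent and define the span of $T(\mu_0)$.

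The implicit function theorem gives $C^k$ curves $x_j(\mu)$ through $x_j$ with $\rho(x_j(\mu))=\mu$. Near $\mu_0$, the matrix $T(\mu)$ thus spans the solution space of a linear system of constant rank with $C^k$ coefficients. Being continuous and normalized, it is of class $C^k$. □

*Remark.* Differentiating $x^*T(\rho(x))x=0$ near $x_0$ gives $(x^*T'(\rho)x)\nabla\rho=-2T(\rho)x$. This is the relation between gradient and residual on which the methods of [16] rest.

Call an objective *rational* if $\rho=f/g$, where $f$ and $g$ are real polynomials in the real coordinates of $x$, and $g(x)\ne0$ for $x\ne0$. Examples are sums of generalized Rayleigh quotients and discrete Gross–Pitaevskii energies.

We use two published results. A nonconstant rational function of several variables over $\mathbb C$ is *composite* if it has the form $\phi(R)$, with $R$ rational and $\phi\in\mathbb C(z)$ of degree at least two. By the Bertini–Krull theorem (see [4]), if $a/b$ is in lowest terms and not composite, then $a-zb$ is irreducible for all but finitely many $z\in\mathbb C$. By Calabi's theorem [9], two real quadratic forms in at least three variables with no common nontrivial real zero have a positive definite linear combination.

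**Corollary 4.3.** *Let $\rho$ be a rational objective with property $U_r$ and $\lambda_2<\underline\lambda_{n-r+1}$. Then there are Hermitian matrices $A$ and $B$, with $B$ positive definite, and a real rational function $\psi$ such that*
$$\rho(x)=\psi\Big(\frac{x^*Ax}{x^*Bx}\Big)\qquad\text{for all }x\ne0.$$

*Proof.* Degrees multiply under composition, so we can write $\rho=\phi(a/b)$, where $a/b$ is in lowest terms and not composite. Let $d=\deg\phi$. For all but finitely many $\mu\in J$, the equation $\phi(z)=\mu$ has $d$ finite roots $z_i$, and every $a-z_ib$ is irreducible. Clearing denominators gives
$$(f-\mu g)\,D=c\,g\prod_{i=1}^d(a-z_ib)$$
for a polynomial $D$ and a constant $c\ne0$. The product therefore vanishes on the nonzero real zeros of $Q_\mu$. These are Zariski dense in the complex zeros, since $Q_\mu$ is irreducible and indefinite. Hence $Q_\mu$ is proportional to one of the factors $a-z_ib$.

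Take two such levels $\mu_1\ne\mu_2$. The forms $Q_{\mu_1}$ and $Q_{\mu_2}$ have no common nontrivial real zero, and they span the same complex space as $a$ and $b$. By Calabi's theorem, their real span has a basis $A,B$ with $B$ positive definite. Then $a/b$ is a Möbius function of $A[x]/B[x]$, which gives the formula. Since $\rho$ is real and bounded, $\psi$ is real and has no pole in the range of $A[x]/B[x]$. □

### 4.3. The levels below $\lambda_2$

**Proposition 4.4.** *Let $\rho$ have $U_2$, with $n\ge3$ and $\lambda_1<\mu<\lambda_2$. Then $K=\{\rho\le\mu\}$ is a compact subset of an affine chart of $\mathbb P(\mathbb F^n)$. Each point with $\rho=\mu$ lies on a hyperplane that meets $K$ only at that point. If $\mathbb F=\mathbb R$, then $K$ is strictly convex.*

*Proof.* See the Appendix. □

## 5. Examples

In the first two examples $n\ge4$, and $\rho_0$ is the Rayleigh quotient of $\operatorname{diag}(d_1,\dots,d_n)$, where $d_1<\dots<d_n$.

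**Example 5.1 (the lower end is sharp).** The set $G=\{\rho_0<d_2\}$ lies in the chart $x=(1,u_2,\dots,u_n)$. Put
$$F_\mu(u)=d_1-\mu+\sum_{j\ge2}(d_j-\mu)|u_j|^2+(d_2-\mu)\sum_{j\ge2}|u_j|^4 .$$
This function is strictly decreasing in $\mu$. Also $F_{d_1}\ge0$, and $F_{d_2}<0$ exactly on $G$. On $G$, let $\rho$ be the root $\mu\in[d_1,d_2)$ of $F_\mu(u)=0$. Elsewhere let $\rho=\rho_0$. Since $\rho_0\le\rho<d_2$ on $G$, this is an objective with $\lambda_1=d_1$ and $\lambda_2=d_2$.

A line that meets $G$ has a single minimizing point, because $F_\mu$ is strictly convex for $\mu<d_2$. On the other lines $\rho=\rho_0$. So $U_2$ holds.

Nevertheless, (2.2) fails at every $\mu\in(d_1,d_2)$. By uniqueness, a representing form would be invariant under sign changes of the coordinates, and hence diagonal. The level set would then be flat in the variables $w_j=|u_j|^2$. This is impossible, because $F_\mu$ is strictly convex in these variables.

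**Example 5.2 (the upper end is sharp).** Fix $2\le r\le n-2$, and let $\nu=d_{n-r+1}$. Let $\rho=\rho_0+\chi$, where $\chi\ge0$ is any objective that vanishes on $\{\rho_0\le\nu\}$. On each $r$-dimensional subspace the minimum of $\rho_0$ is at most $\nu$, so $\rho$ and $\rho_0$ have the same minimum and minimizers there. Thus $U_r$ holds and $\underline\lambda_{n-r+1}=\nu$.

Take for $\chi$ a sum of small, steep bumps with disjoint supports, so that $\rho$ has strict local maxima whose values decrease to $\nu$. Then $\{\rho>\mu\}$ is disconnected for levels $\mu>\nu$ arbitrarily close to $\nu$. By Lemma 2.6(a), (2.2) fails at these levels.

**Example 5.3 (the variational principle cannot replace $U_2$).** Let $\rho(x)=|x^*Ax|/x^*x$, with $A$ Hermitian. For $\mu>0$, let $n_+$ and $n_-$ count the eigenvalues of $A$ above $\mu$ and below $-\mu$, and put $d=\max(n_+,n_-)$. Then $\rho>\mu$ on a subspace of dimension $d$.

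In an orthonormal eigenbasis, pair off as many vectors of the two kinds as possible, and take from each pair a combination with $x^*Ax=0$. These vectors and the eigenvectors for eigenvalues in $[-\mu,\mu]$ are orthogonal and $A$-orthogonal. They span a subspace of dimension $n-d$ on which $\rho\le\mu$. So no $\mu$ lies strictly between $\underline\lambda_k$ and $\lambda_k$. The same argument works on every subspace, and the conclusion of Theorem 3.5(i) holds.

For $A=\operatorname{diag}(1,1,-1,-1)$, however, $(\lambda_2,\lambda_3)=(0,1)$, and $\{\rho>\mu\}$ is disconnected for every $\mu$ in this interval. So the conclusion of Theorem 3.5(ii) fails.

**Example 5.4 (linear pencils do not suffice).** The function
$$T(\mu)=\operatorname{diag}(\mu+1,\ \mu+1,\ \mu+\mu^3,\ \mu-1,\ \mu-1)$$
is strictly increasing, so its Rayleigh functional $\rho$ has $U_2$. Suppose that $\rho$ were a function of the Rayleigh quotient of a definite pencil $(A,B)$. For all but at most two $\mu\in(-1,1)$, the zeros of $T(\mu)$ would include those of an indefinite form $A-zB$. By Lemma 2.6(b), these matrices $T(\mu)$ would lie in the span of $A$ and $B$. But they span a space of dimension three.

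## 6. Conclusion

Among continuous scale-invariant objectives, the absence of ties in exact line search implies the variational principle and the interlacing theorem. Strictly between $\lambda_2$ and $\lambda_{n-1}$, it also forces the objective to come from a nonlinear Hermitian eigenproblem. In this sense the Rayleigh functionals of [16] are the natural limit of unambiguous exact search. Our hypothesis concerns all search spaces, and we have not studied how often an iteration for another objective meets a tie. A full description of the admissible level sets below $\lambda_2$ in the complex case also remains open.

## Appendix

**1. Proof of Lemma 2.5.**

(a) Fix an inner product, and define $F(y)=f(y^\perp)/\|f(y^\perp)\|$ on the unit sphere of $V$. Since $F(y)\perp y$, the maps $y\mapsto y\cos\theta+F(y)\sin\theta$, $0\le\theta\le\pi/2$, form a homotopy from the identity to $F$. So $F$ has degree one. But $F(-y)=F(y)$, and an even map of a sphere to itself has even degree.

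(b) We use standard facts on characteristic classes [14]. Let $u$ be the first Stiefel–Whitney class ($\mathbb F=\mathbb R$, coefficients $\mathbb Z/2$) or the first Chern class ($\mathbb F=\mathbb C$, coefficients $\mathbb Z$) of the tautological line bundle on $\mathbb P(V)$. The space $\mathcal H$ is a projective space of dimension $d-1$. Its cohomology ring is generated by a class $u'$ of the same degree as $u$, with the single relation $(u')^d=0$. Write $g^*u=ku'$.

Suppose that $g$ omits a point. The complement of that point deforms onto a projective space of dimension $d-2$. Hence $0=g^*(u^{d-1})=k^{d-1}(u')^{d-1}$, so $k=0$. The pullback of the tautological bundle is therefore trivial. A nowhere vanishing section of it is a map $f$ as in (a), which is impossible. □

**2. Proof of Lemma 2.6.**

(a) Shrink to zero the components of a vector along the eigenvectors with nonpositive eigenvalues. This deforms $\{B>0\}$ onto the projective space of the positive spectral subspace, which is connected or empty. The same applies to $-B$.

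If $B[z]=0$ and $B\ge0$ near $z$, then $z$ is a local minimizer of $B$, so $Bz=0$. Thus $B[z+ty]=t^2B[y]\ge0$ for all $y$ and small real $t$, and $B$ is semidefinite. Applying this to $\pm B$ gives the second assertion.

(b) Let $B\ne0$ vanish on $C$. If $\mathbb F=\mathbb C$, write $B=B_1+\operatorname{Re}B_2$, with $B_1$ Hermitian and $B_2$ a complex quadratic form. Both vanish on $C$, since $C$ is invariant under complex scalars. If $B_2\ne0$, then $\{B_2\ne0\}$ is a connected dense subset of $\mathbb P(E)$ that misses $\mathbb P(C)$. The complement of $\mathbb P(C)$ would then be connected. Hence $B$ is Hermitian.

If $B$ were semidefinite, the set $\{B\ne0\}$ would give the same contradiction. So $B$ is indefinite. By (a), a zero of $B$ outside $C$ would join $\{B>0\}$ and $\{B<0\}$ into a connected dense set that misses $\mathbb P(C)$. So the zero set of $B$ is $C$.

Finally, let $B'$ be another such form, and take $e\notin C$. The form $B'-(B'[e]/B[e])B$ vanishes on $C$ and at $e$. By what we have just proved, it is zero. □

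**3. Proof of Proposition 4.4.**

By Theorem 3.5, $\rho\ge\lambda_2$ on some hyperplane. Its complement is an affine chart that contains $K$. By Lemma 3.1 with $r=n-1$, each point with $\rho\ge\mu$ lies on a hyperplane on which $\rho\ge\mu$. Any hyperplane on which $\rho\ge\mu$ meets $K$ in at most one point, because its minimizers form a subspace and $K$ contains no line. This proves the first two assertions.

Let $\mathbb F=\mathbb R$, and let $\widehat K$ be the convex hull of $K$ in the chart. A supporting hyperplane of $\widehat K$ misses the nonempty open set $\{\rho<\mu\}$. So it meets $K$, and hence $\widehat K$, in exactly one point. Therefore $\widehat K$ is strictly convex and $\partial\widehat K\subset K$.

Suppose that an interior point of $\widehat K$ had $\rho\ge\mu$. It would lie on a hyperplane that meets $K$ at most once. Since $n\ge3$, every hyperplane through an interior point meets $\partial\widehat K$ at least twice, a contradiction. Thus $K=\widehat K$. □
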